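# Sharp Stability and Generalization Bounds for Stochastic Gradient Push over Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Push (SGP) trains a model on $m$ nodes, each holding $n$ examples, over a directed network. For smooth convex losses, the existing uniform-stability bound exceeds the centralized one by a term of order $\gamma^2T/(\delta(1-\lambda))$ that does not decrease with $n$. Here $\gamma$ is the step size, $T$ the number of rounds, $\delta$ the smallest stationary probability, and $1-\lambda$ the spectral gap. We replace this estimate by a two-sided one. Below a step size of order $m\delta/L$, where $L$ is the smoothness constant, SGP has the centralized stability rate. Above it, an additional term appears, which we express through an explicit scalar recursion on the graph. For large $T$ this term is of order $(\gamma/m)\sqrt{T\sum_i1/\pi_i}$, summed over the nodes of small stationary probability $\pi_i$. After a burn-in, our upper and lower bounds match on every fixed strongly connected network, up to a multiplicative factor and a rescaling of $L$ that depend only on the smallest self-weight. We also show that SGP can overfit above the threshold. Below it, SGP reaches excess risk $O(1/\sqrt{mn})$ in $O(n)$ rounds on any fixed network, compared with $O(n^{3/2})$ in the earlier analysis.

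## 1 Introduction

In decentralized learning, nodes train a common model by exchanging parameters with their neighbors. When links are one-way, a node can split its outgoing mass so that the shares sum to one, but it cannot normalize what it receives. Push-Sum (Kempe et al., 2003) corrects the resulting bias by circulating a scalar weight with each parameter vector. SGP (Nedić and Olshevsky, 2016; Assran et al., 2019) combines this correction with stochastic gradients.

Liang, Sun, Cao and Shen (2026) studied the generalization of SGP. For convex, $G$-Lipschitz, $L$-smooth losses and $\gamma_t\le2/L$, their main theorem states that

$$
\epsilon_{\rm stab}\le \frac{2CGLC_{w_0}}{\delta}\sum_{t<T}\gamma_t\lambda^t+\frac{2CG^2L}{\delta(1-\lambda)}\sum_{t<T}\gamma_t^2+\frac{2G^2}{mn}\sum_{t<T}\gamma_t, \tag{1}
$$

where $C$ is a network constant and $C_{w_0}$ measures the initialization. The first two terms persist as $n\to\infty$, and no lower bound accompanies them. Two questions remain: **(i)** when does a directed network make SGP less stable than centralized SGD, and **(ii)** by how much?

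We answer both by comparing two runs node by node. A node with Push-Sum weight $u_i$ takes a step of effective length $\gamma/u_i$. If all these lengths are at most $2/L$, the network has no effect on worst-case stability. If a node has a much smaller weight, its step can amplify a perturbation. Our main construction shows that one changed example can activate all such nodes, and that their joint effect attains our upper bound.

**Our Contributions**

*Table 1. Uniform stability for constant step size and $G=1$, omitting constants that depend only on the smallest self-weight. The last row assumes $T\ge n$, with both sufficiently large relative to the network.*

| Result | Mixing matrix | Step size | $\epsilon_{\rm stab}$ |
|---|---|---|---|
| Richards and Rebeschini (2020); Le Bars et al. (2024) | doubly stochastic | $\lesssim1/L$ | $O\big(\frac{\gamma T}{mn}\big)$ |
| Liang et al. (2026) | column stochastic | $\le2/L$ | $O\big(\frac{\gamma T}{mn}+\frac{CL(\gamma C_{w_0}+\gamma^2T)}{\delta(1-\lambda)}\big)$ |
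| Corollary 2 | column stochastic | $\le2\min_{t,i}u_i^t/L$ | exactly $\frac{2\gamma T}{mn}$ |
| Theorem 3 | column stochastic | any | $\frac{\gamma T}{mn}+\frac\gamma m\sqrt{T\sum_{i:\,m\pi_i\lesssim\gamma L}\pi_i^{-1}}$, upper and lower |

- **A stronger upper bound.** Theorem 1 implies (1), contains no spectral gap, and allows arbitrary step sizes and time-varying graphs.
- **A matching lower bound on each network.** Theorem 3 locates the step-size threshold and determines the growth of instability above it.
- **Consequences for risk.** Theorem 5 shows that the instability can cause overfitting. Theorem 6 improves the excess-risk guarantee below the threshold.

## 2 Related work

**Decentralized Learning over Directed Graphs.** Nedić and Olshevsky (2015, 2016) analyzed the convergence of gradient-push methods, and Lin and Liu (2022) sharpened the analysis by averaging with the Push-Sum weights. Choi, Choi and Kim (2024) proved that deterministic gradient-push with stationary weights is a contraction in a weighted norm for strongly convex problems, under step sizes of order $m\delta/L$. The effective step $\gamma/(m\pi_i)$ and the stationary form of the Cauchy–Schwarz estimate in Lemma B.2 appear in their work. Liang, Huang, Xin and Yuan (2023) showed that imbalance and spectral gap are separate obstacles to optimization. These works concern convergence rather than generalization.

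**Stability and Generalization.** Uniform stability is due to Bousquet and Elisseeff (2002). Hardt et al. (2016) bounded it for SGD, and Zhang et al. (2022) proved that bound tight. For doubly stochastic mixing, Sun et al. (2021) obtained a bound with a consensus term. Richards and Rebeschini (2020) and Le Bars et al. (2024) obtained graph-independent bounds by a nodewise comparison, which we follow in the small-step case. Zeng and Lei (2025) weakened the assumptions on the loss for decentralized SGD, and Wang et al. (2026) gave high-probability bounds. To our knowledge, (1) is the only previous stability bound for convex SGP.

**Lower Bounds.** Bassily et al. (2020) found the rate $\gamma\sqrt T+\gamma T/n$ for nonsmooth SGD. We borrow their accumulation of errors in squared norm and their use of a fresh coordinate in every round. Our overfitting example penalizes directions unseen in training, as in Shalev-Shwartz et al. (2010). It also records the sample in the iterate and interpolates prescribed gradients, following Koren et al. (2022), Livni (2024) and Vansover-Hager et al. (2025). Lemma B.4 is a form of smooth convex interpolation (Taylor et al., 2017). The new difficulty here is to carry out such constructions with smooth losses on an arbitrary network, where old messages return with arbitrary delays.

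## 3 Preliminaries

We introduce the learning problem, the network quantities, the algorithm, and the stability measure, in that order.

### 3.1 Problem Formulation

Node $i\in[m]$ holds examples $\xi_{i,1},\dots,\xi_{i,n}$ drawn from $\mathcal D_i$. All examples are independent, and together they form the dataset $S$. For $w\in\mathbb R^d$, the population and empirical risks are

$$
F(w)=\frac1m\sum_i\mathbb E_{\xi\sim\mathcal D_i}f(w;\xi),\qquad F_S(w)=\frac1m\sum_iF_{S_i}(w),\qquad F_{S_i}(w)=\frac1n\sum_lf(w;\xi_{i,l}).
$$

### 3.2 Communication Topology and Structural Properties

Round $t$ uses a deterministic, nonnegative, column-stochastic matrix $P_t$ with positive diagonal. The Push-Sum weights are $u^0=\mathbf 1$ and $u^{t+1}=P_tu^t$. They are positive and sum to $m$.

For the rest of this subsection, let $P_t=P$ be irreducible with $P_{ii}\ge\alpha>0$. Let $\pi$ be its stationary distribution, and put $\delta=\min_i\pi_i$ and $u_*=\inf_{t,i}u_i^t$. Since $\mathbf 1\ge\pi$ and $u^t\to m\pi$,

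$$\delta\le u_*\le m\delta\le1.$$

Fix $C_H\ge1$ and $\lambda\in(0,1)$ with $\|P^t-\pi\mathbf 1^\top\|_\infty\le C_H\lambda^t$ for all $t\ge1$.

**Definition (Burn-in Time).** Let $t_0$ be the least integer $t_0\ge\max\{1,\log_2(1/\delta)\}$ such that

$$|(P^t)_{ij}/\pi_i-1|\le\alpha/25\quad\text{for all }i,j\text{ and }t\ge t_0.$$

Thus $t_0=O\big(\log(25C_H/(\alpha\delta))/(1-\lambda)\big)$.

**Definition (Growth Profile).** For $B\subseteq[m]$, define vectors $r^k\in\mathbb R^m$ by

$$r^0=0,\qquad r^{k+1}=P\sqrt{(r^k)^2+\mathbf 1_B}, \tag{2}$$

with squares and roots taken entrywise. Put $R_k(B)=\|r^k\|_1$ and $H(B)=\sum_{i\in B}1/\pi_i$.

Lemma B.3 shows that

$$R_T(B)\le\min\{|B|T,\sqrt{TH(B)}\},\qquad R_T(B)\ge\tfrac13\sqrt{TH(B)}\ \text{ if }T\ge t_0/\delta. \tag{3}$$

### 3.3 Algorithm: Stochastic Gradient Push (SGP)

In round $t$, node $i$ draws one of its $n$ examples uniformly, independently across nodes and rounds. Calling it $\xi_i^t$, the node computes

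$$z_i^t=w_i^t/u_i^t,\qquad g_i^t=\nabla f(z_i^t;\xi_i^t),\qquad w_i^{t+1}=\sum_j(P_t)_{ij}(w_j^t-\gamma_tg_j^t).$$

The initialization does not depend on the data. The output is $\bar w^T=\frac1m\sum_iw_i^T$.

### 3.4 Stability and Generalization Measures

Primes denote the run on a dataset $S'$ that differs from $S$ in one example. Define

$$\epsilon_{\rm stab}=\sup_{S,S',\xi}\mathbb E\big[f(\bar w'^T;\xi)-f(\bar w^T;\xi)\big],\qquad \epsilon_{\rm gen}=\mathbb E\big[F(\bar w^T)-F_S(\bar w^T)\big].$$

For any output rule, $|\epsilon_{\rm gen}|\le\epsilon_{\rm stab}$ (Hardt et al., 2016). The proof exchanges each example with an independent copy, so it also applies when the $\mathcal D_i$ differ.

## 4 Theoretical Analysis

Subsection 4.1 lists the assumptions. Subsections 4.2 and 4.3 treat stability and risk, and Subsection 4.4 interprets the results. Full proofs are in Appendices B and C.

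### 4.1 Basic Assumptions

**Assumption 1 (Loss).** Every $f(\cdot;\xi)$ is convex, $G$-Lipschitz and $L$-smooth on $\mathbb R^d$.

**Assumption 2 (Fixed Network).** $P_t=P$ is irreducible and $P_{ii}\ge\alpha>0$ for all $i$.

If every node splits its mass equally between itself and its out-neighbors, then $\alpha=1/(1+\text{maximum out-degree})$.

We write $\mathcal E_T$ for the supremum of $\epsilon_{\rm stab}$ over all dimensions and all losses satisfying Assumption 1. In this supremum the network, the step sizes and $n$ are fixed, and $w_i^0=0$. The stability upper bounds hold for every initialization.

### 4.2 Results on Uniform Stability

**Theorem 1 (Uniform Stability).** *Let Assumption 1 hold, with arbitrary $P_t$ and $\gamma_t\ge0$. Put*

$$c_i^t=\gamma_t\,(\gamma_t-2u_i^t/L)_+ ,$$

*and let $T_c\in\{0,\dots,T\}$ be the least integer such that $c^t=0$ for $T_c\le t<T$. Then*

$$
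\epsilon_{\rm stab}\le\frac{2G^2}{mn}\sum_{t<T}\gamma_t+2G^2\min\Big\{1,\frac{T_c}n\Big\}\min\Bigg\{\frac1m\sum_{t<T}\sum_i\sqrt{c_i^t},\ \sqrt{\frac1m\sum_{t<T}\sum_i\frac{c_i^t}{u_i^t}}\Bigg\}. \tag{4}
$$

**Proof Sketch.** Mixing cannot increase $\sum_i\|w_i-w_i'\|$. A gradient step on a shared example increases $\|w_i-w_i'\|^2$ by at most $4G^2c_i^t$. The nodewise distances are therefore dominated by a recursion of the form (2), plus the direct effect of the changed example. See Appendix C.1.

**Remark.** Since $\sqrt{c_i^t}\le L\gamma_t^2/(2u_i^t)$, under Assumption 2 the last term of (4) is at most $(G^2L/\delta)\sum_t\gamma_t^2$. Even this crude estimate gives (1) with its first term deleted and the factor $2C/(1-\lambda)$ replaced by $1$.

**Corollary 2 (Common Learning Rates).**

*(i) If $\gamma_t\le2\min_iu_i^t/L$ for all $t<T$, then $\mathcal E_T=\frac{2G^2}{mn}\sum_{t<T}\gamma_t$.*

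*(ii) Under Assumption 2, for $\gamma_t=v/(t+1)$ with any $v>0$,*

$$\mathcal E_T\le\frac{2G^2v(1+\ln T)}{mn}+\frac{G^2Lv^2}{nu_*}\Big(1+\Big(\ln\frac{vL}{2u_*}\Big)_+\Big).$$

Both bounds are $O(1/n)$. For a constant step above the threshold, the additional term cannot be removed. Define the sets of *light nodes*

$$B_K=\{i:\gamma L>Km\pi_i\}.$$

**Theorem 3 (Matching Bounds on Every Network).** *Let Assumption 2 hold, and let $\gamma_t=\gamma>0$, $n\ge2t_0$, $T\ge16t_0$ and $p=\min\{1,T/n\}$. Then*

$$
\frac{G^2\gamma}{m}\Big[\frac Tn+\frac{\alpha p}{720}R_T(B_{360/\alpha^2})\Big]\ \le\ \mathcal E_T\ \le\ \frac{2G^2\gamma}{m}\Big[\frac Tn+p\,R_T(B_1)\Big]+\frac{G^2\gamma t_0^2}{n}.
$$

**Proof Sketch.** For the lower bound, one run stays at the origin. In the other, the changed example emits a signal that spreads through the graph. Each light node amplifies the signal geometrically and then emits a fresh orthogonal vector in every round. Its self-loop keeps its states well separated, whatever the network returns. This separation allows a smooth convex loss to add a drift in a direction shared by all light nodes. The drift can be chosen to solve (2) exactly, up to the factor $\alpha/3$. See Appendix C.2.

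**Remark.** For $T\ge mt_0^2$, the last term is at most $G^2\gamma T/(mn)$. The two sides then differ only by a factor $O(1/\alpha)$ and by a factor $360/\alpha^2$ in the value of $L$. Both are absolute constants for lazy matrices ($\alpha=1/2$) and for equal splitting with bounded out-degree.

**Corollary 4 (Step-Size Threshold).** *In the setting of Theorem 3:*

*(i) If $\gamma\le m\delta/L$ and $T\ge mt_0^2$, then $\mathcal E_T\le3G^2\gamma T/(mn)$.*

*(ii) If $\gamma>360m\delta/(\alpha^2L)$, then*

$$\mathcal E_T\ge\frac{\alpha pG^2\gamma}{720m}\cdot\frac{T}{\sqrt{3(t_0+2T\delta)}}.$$

For $T=n$ large, the stability is thus $\Theta(G^2\gamma/m)$ below the threshold and $\Omega(\alpha G^2\gamma\sqrt{n/\delta}/m)$ above it.

### 4.3 Results on Generalization and Excess Risk

A lower bound on uniform stability does not by itself imply overfitting, so we prove that separately.

**Theorem 5 (Generalization Error above the Threshold).** *There are absolute constants $C_1,c_1>0$ with the following property. Let Assumption 2 hold, let $\gamma_t=\gamma>360m\delta/(\alpha^2L)$, and suppose*

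$$C_1\Big(n\ln n+\frac{t_0}{\alpha^2\delta}\Big)\le T\le\frac{\alpha^2n^2}{C_1t_0^2\delta}.$$

*Then there are a loss satisfying Assumption 1 and distributions $\mathcal D_i$ for which SGP started at the origin has*

$$\epsilon_{\rm gen}\ge c_1\frac{\alpha G^2\gamma}{m^2}\sqrt{\frac T\delta}.$$

*Proof.* See Appendix C.3.

The range of $T$ is nonempty for all large $n$. Within it, Theorem 1 gives $\epsilon_{\rm gen}=O(G^2\gamma\sqrt{T/\delta})$. The dependence on $\gamma$, $T$ and $\delta$ is therefore sharp for fixed $m$ and $\alpha$.

**Theorem 6 (Excess Risk below the Threshold).** *Let Assumptions 1 and 2 hold. Let all nodes start at $w^0$, and let $\gamma_t=\gamma\le u_*/(2L)$. Put $\hat w=\frac1T\sum_{t=1}^T\bar w^t$ and $\Lambda=C_H/(u_*(1-\lambda))$. For every fixed $w^*$ with $\|w^0-w^*\|\le D$,*

$$\mathbb EF(\hat w)-F(w^*)\le\frac{D^2}{2\gamma T}+\frac{2G^2\gamma T}{mn}+\frac{G^2\gamma}{m}+4LG^2\Lambda^2\gamma^2.$$

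*In particular, $\gamma=D\sqrt{mn}/(GT)$ gives excess risk at most $5GD/\sqrt{mn}$ whenever*

$$T\ge\max\Big\{n,\ 2\Lambda\sqrt{LD/G}\,(mn)^{3/4},\ \frac{2LD\sqrt{mn}}{Gu_*}\Big\}.$$

*Proof.* See Appendix C.4.

**Remark.** The constant-step excess-risk bound of Liang et al. (2026) contains $\sqrt{\gamma/(\delta(1-\lambda))}$. It reaches order $1/\sqrt{mn}$ only after order $(mn)^{3/2}/(\delta(1-\lambda))$ rounds. In Theorem 6, $T=n$ suffices once $n$ is large.

### 4.4 Discussion on the Impact of Topology

Imbalance and mixing speed play different roles. The stationary distribution sets the threshold and the coefficient of $\sqrt T$. The spectral gap affects stability only through how soon these asymptotics apply.

Fast mixing does not prevent instability. Let $Q$ send half of the mass of node $j<m$ to node $j+1$ and half to node $1$, and all of the mass of node $m$ to node $1$. Take $P=(I+Q)/2$, a lazy network of the kind considered by Liang et al. (2023). Every entry in its first row is at least $1/4$, so its spectral gap is at least $1/4$. However, $\delta=1/(2^m-1)$. With $m=30$ and $\alpha=1/2$, the step $\gamma=10^{-4}/L$ already satisfies the step-size hypothesis of Theorem 5.

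The lower bound must depend on more than $\pi$. For $P=\pi\mathbf 1^\top$, where $\alpha=\delta$, SGP with a common initialization is centralized mini-batch SGD. It is then stable for every $\gamma\le2/L$.

## 5 Conclusion

For smooth convex losses, SGP has the centralized stability rate below a step size of order $m\delta/L$. Above it, the additional instability on each network is described by recursion (2), and it can cause overfitting. Our lower bounds use a fixed network, a constant step, high dimension, and $n,T$ beyond the burn-in time. The optimal dependence on $\alpha$, the optimal power of $m$ in Theorem 5, and the non-convex case are not settled here.

# Appendix

## A Notations

The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the maximum absolute row sum of a matrix. Vector inequalities are entrywise. The runs on $S$ and $S'$ use the same sampled indices, and we extend the index sequence beyond round $T$ when convenient. We write $d_i^t=w_i^t-w_i'^t$. Except in Appendix C.3, $\tau\ge0$ is the first round in which the changed index is drawn.

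## B Technical Lemmas

### B.1 One Gradient Step

**Lemma B.1.** *Always $\|d_i^t-\gamma_t(g_i^t-g_i'^t)\|\le\|d_i^t\|+2G\gamma_t$. If both runs use the same example at node $i$ in round $t$, then*

$$\|d_i^t-\gamma_t(g_i^t-g_i'^t)\|^2\le\|d_i^t\|^2+4G^2c_i^t.$$

*Proof.* Put $\zeta=g_i^t-g_i'^t$. Then $\|\zeta\|\le2G$, which gives the first claim. The weights are the same in both runs. For a shared example, co-coercivity of the gradient gives

$$\langle\zeta,d_i^t\rangle=u_i^t\langle\zeta,z_i^t-z_i'^t\rangle\ge(u_i^t/L)\|\zeta\|^2.$$

Hence $\|d_i^t-\gamma_t\zeta\|^2\le\|d_i^t\|^2+\gamma_t(\gamma_t-2u_i^t/L)\|\zeta\|^2$. ∎

### B.2 Comparison with a Scalar Recursion

**Lemma B.2.** *Let $\eta_i^t,\beta_i^t\ge0$, and define $\rho^0=0$ and $\rho^{t+1}=P_t\sqrt{(\rho^t)^2+\eta^t}$.*

*(a) Suppose that, along a sample path, for all $i$ and $t<T$,*

$$\|d_i^t-\gamma_t(g_i^t-g_i'^t)\|\le\sqrt{\|d_i^t\|^2+4G^2\eta_i^t}+2G\beta_i^t. \tag{5}$$

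*Then $\|\bar w^T-\bar w'^T\|\le\frac{2G}m\big(\|\rho^T\|_1+\sum_{t<T,i}\beta_i^t\big)$.*

*(b) For any positive vectors satisfying $v^{t+1}=P_tv^t$,*

$$\|\rho^T\|_1\le\min\Big\{\sum_{t<T,i}\sqrt{\eta_i^t},\ \Big(\|v^0\|_1\sum_{t<T,i}\eta_i^t/v_i^t\Big)^{1/2}\Big\}.$$

*Proof.* (a) Let $b^0=0$ and $b^{t+1}=P_t(b^t+\beta^t)$. For nonnegative scalars, $\sqrt{(\rho+b)^2+\eta}\le\sqrt{\rho^2+\eta}+b$. Together with (5) and the triangle inequality, this gives $\|d_i^t\|\le2G(\rho_i^t+b_i^t)$ by induction. Sum over $i$. Column stochasticity gives $\|b^T\|_1=\sum_{t<T,i}\beta_i^t$.

(b) The first bound follows from $\sqrt{\rho^2+\eta}\le\rho+\sqrt\eta$. For any vector $y$, Cauchy–Schwarz gives $(P_ty)_i^2\le v_i^{t+1}\sum_j(P_t)_{ij}y_j^2/v_j^t$. Therefore

$$\sum_i\frac{(\rho_i^{t+1})^2}{v_i^{t+1}}\le\sum_j\frac{(\rho_j^t)^2+\eta_j^t}{v_j^t}.$$

Sum over $t$, and use $\|\rho^T\|_1^2\le\|v^T\|_1\sum_i(\rho_i^T)^2/v_i^T$ and $\|v^T\|_1=\|v^0\|_1$. ∎

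### B.3 The Growth Profile

**Lemma B.3.** *Under Assumption 2, $R_k(B)$ is nondecreasing and concave in $k$, and (3) holds. Moreover, for each $i\in B$,*

$$R_T(B)\ge T/\sqrt{3(t_0+2T\pi_i)}. \tag{6}$$

*Proof.* Assume $B\ne\emptyset$, since otherwise $R_k(B)=0$. The map in (2) preserves the order of nonnegative vectors and $r^1\ge r^0$. Thus $r^k$ is nondecreasing. It follows that

$$R_{k+1}-R_k=\sum_{i\in B}\Big(\sqrt{(r_i^k)^2+1}-r_i^k\Big)$$

is nonnegative and nonincreasing. The upper bounds in (3) are Lemma B.2(b) with $v^t=\pi$.

For the lower bounds, put $N=\sum_{k=1}^TP^k$, so that $N_{ij}\le t_0+2T\pi_i$. Suppose $\theta\in[0,1]^m$ is supported on $B$ and satisfies $\theta_i(N\theta)_i\le1$ for all $i$. Define $\sigma^0=0$ and $\sigma^{k+1}=P(\sigma^k+\theta/\sqrt3)$. For $k\le T$ we have $\sigma^k\le N\theta/\sqrt3$, and so

$$(\sigma^k+\theta/\sqrt3)^2\le(\sigma^k)^2+\mathbf 1_B.$$

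By induction $\sigma^k\le r^k$, which gives $R_T(B)\ge T\|\theta\|_1/\sqrt3$.

Taking the single nonzero entry $\theta_i=(t_0+2T\pi_i)^{-1/2}$ proves (6). If $T\ge t_0/\delta$, then $N_{ij}\le3T\pi_i$. Take $\theta_i=1/(\pi_i\sqrt{3TH(B)})$ on $B$. Then $\theta_i\le(3T\pi_i)^{-1/2}\le1$ and $\theta_i(N\theta)_i\le1$. This choice proves the lower bound in (3). ∎

### B.4 Realizing Prescribed Gradients

**Lemma B.4.** *Let $M\ge1$, let $\Pi$ be a coordinate projection, and let $(x_h,q_h)$ be a finite family of pairs of nonnegative vectors. Put $y_h=\Pi x_h$ and $a_h=y_h/2-q_h$. Suppose that for every ordered pair $h\ne h'$, with $\Delta=\|y_h-y_{h'}\|$,*

$$\max\{\|y_h\|,\|q_h\|\}\le M\Delta,\qquad\langle q_h,x_h\rangle\le\Delta^2/16. \tag{7}$$

*Set $K=40M^2$ and*

$$\psi(x)=\max_h\{\langle a_h,x\rangle-\tfrac14\|y_h\|^2\},\qquad\phi(x)=\min_v\{\psi(v)+\tfrac K2\|x-v\|^2\}.$$

*Then $\phi$ is convex and $K$-smooth, its gradients lie in $\operatorname{conv}\{a_h\}$, and $0\le\psi-\phi\le\max_h\|a_h\|^2/(2K)$. Furthermore,*

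$$\nabla\phi(\nu x_h)=a_h\qquad\text{whenever }|\nu-1|\le1/(8M).$$

*Proof.* All claims except the last are standard properties of the Moreau envelope. So is the equivalence of $\nabla\phi(x)=a$ and $a\in\partial\psi(x-a/K)$. It therefore suffices to show that piece $h$ attains the maximum at $\nu x_h-a_h/K$.

At that point, piece $h$ minus piece $h'$ equals

$$\frac{\Delta^2}4+\frac{\nu-1}2\langle y_h-y_{h'},y_h\rangle-\nu\langle q_h,x_h\rangle+\nu\langle q_{h'},x_h\rangle-\frac1K\langle a_h-a_{h'},a_h\rangle.$$

The fourth term is nonnegative. By (7), both $\|a_h\|$ and $\|a_{h'}\|$ are at most $3M\Delta/2$. Also $\nu\le9/8$. The expression is thus at least

$$\Delta^2\Big(\frac14-\frac1{16}-\frac9{128}-\frac9{80}\Big)\ge0.\qquad∎$$

**Rescaling.** Let $i\in B_{360/\alpha^2}$, and let $\phi$ be convex, $3$-Lipschitz and $360/\alpha^2$-smooth. Then

$$f(z)=\frac{\gamma G^2}{9m\pi_i}\,\phi\Big(\frac{3m\pi_i}{\gamma G}z\Big) \tag{8}$$

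satisfies Assumption 1. Suppose every node uses losses of this form or the zero loss. In the variables $x_i=3w_i/(\gamma G)$, a round of SGP reads

$$x_i\leftarrow\sum_jP_{ij}(x_j-a_j). \tag{9}$$

Here $a_j=\nabla\phi(\nu_j^tx_j)$ for the function $\phi$ drawn at node $j$, and $\nu_j^t=m\pi_j/u_j^t$. For $t\ge t_0$ we have $|u_j^t/(m\pi_j)-1|\le\alpha/25$, and hence

$$|\nu_j^t-1|\le\alpha/24. \tag{10}$$

## C Proofs of Theorems and Corollaries

### C.1 Proof of Theorem 1 and Corollary 2

Set $\beta_i^t=\gamma_t$ if node $i$ draws the changed index in round $t$, and $\beta_i^t=0$ otherwise. Then $\mathbb E\sum_{t,i}\beta_i^t=\frac1n\sum_t\gamma_t$.

By Lemma B.1, (5) holds with $\eta=c$. If $\tau\ge T_c$, it also holds with $\eta=0$, because the runs coincide before round $\tau$ and $c^t=0$ from then on. Finally, $\Pr(\tau<T_c)\le\min\{1,T_c/n\}$. Lemma B.2 with $v^t=u^t$, followed by the Lipschitz property, proves (4).

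In Corollary 2(i), $T_c=0$. To attain equality, let the changed example have loss $Gw$ in $S$ and $-Gw$ in $S'$, with $w\in\mathbb R$. Give all other examples zero loss, and test on $Gw$.

In Corollary 2(ii), $c^t\ne0$ forces $t+1<vL/(2u_*)$, so $T_c\le vL/(2u_*)$. Use $\sqrt{c_i^t}\le v/(t+1)$ in (4) and bound the two harmonic sums. ∎

### C.2 Proof of Theorem 3 and Corollary 4

**Upper bound.** If $\tau\ge T$, the outputs agree. The complementary event has probability at most $p$. On it, take $\eta^t=\gamma^2\mathbf 1_{B_1}$, so that $\|\rho^T\|_1=\gamma R_T(B_1)$. Set $\beta_i^t=\gamma$ if node $i$ draws the changed index or if $\tau<t<t_0$, and $\beta_i^t=0$ otherwise.

When $\beta_i^t=\gamma$, (5) follows from the first part of Lemma B.1. Otherwise the example is shared, and either $t\le\tau$ or $t\ge t_0$. In the first case the left side of (5) is zero. In the second, $u_i^t\ge m\pi_i/2$, so $c_i^t\le\eta_i^t$ and Lemma B.1 applies. Moreover,

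$$\mathbb E\sum_{t,i}\beta_i^t\le\frac{\gamma T}n+\gamma m\sum_{t<t_0}\frac tn\le\frac{\gamma T}n+\frac{\gamma mt_0^2}{2n}.$$

Lemma B.2(a) gives the upper bound.

**Lower bound.** The linear losses of Appendix C.1 give $\mathcal E_T\ge2G^2\gamma T/(mn)$ for every $\gamma$. Write $B=B_{360/\alpha^2}$. It suffices to prove, for $B\ne\emptyset$, that

$$\mathcal E_T\ge\frac{\alpha pG^2\gamma}{360m}R_T(B), \tag{11}$$

and then to average the two bounds.

**Step 1: A prescribed trajectory.** Fix $o\in B$. Use an orthonormal basis consisting of a signal vector $e_*$, a drift vector $s$, and vectors $e_{i,k}$ for $i\in B$ and $1\le k\le T$. Let $\Pi_i$ project onto the span of $e_*,e_{i,1},\dots,e_{i,T}$. Put $k_1=4t_0$. With $r$ as in (2), define for $i\in B$

$$\theta_i^k=0\quad(k<k_1),\qquad\theta_i^{k_1+l}=\frac\alpha3\Big(\sqrt{(r_i^l)^2+1}-r_i^l\Big)\quad(l\ge0). \tag{12}$$

Starting from $x^0=0$, generate $x^k$ by (9) with the following prescribed vectors $a_i^k$. At $k=0$, take $a_o^0=-e_*$ and all others zero. For $k\ge1$, take $a_i^k=0$ outside $B$. For $i\in B$, take

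$$y_i^k=\Pi_ix_i^k,\qquad A_i^k=\min\{1,2\|y_i^k\|/\alpha\},\qquad q_i^k=A_i^ke_{i,k}+\theta_i^ks,\qquad a_i^k=\tfrac12y_i^k-q_i^k.$$

Also set $y_i^0=q_i^0=0$ and $A_i^0=0$.

**Step 2: Size of the trajectory.** Each gradient step halves some coordinates and adds a nonnegative vector. All $x_i^k$ are therefore nonnegative. The coordinate $e_{i,k}$ is zero at every node up to and including time $k$. The total $e_*$-coordinate over all nodes is at most $1$.

Fix $i\in B$. We claim that the component of $x_j^k$ in $\operatorname{span}\{e_{i,l}\}_l$ has norm at most $\frac32\pi_j/\pi_i$ for all $j$ and $k$. Mixing preserves these bounds because $P\pi=\pi$. Only the gradient step at node $i$ changes this component, and it leaves norm at most $\sqrt{(3/4)^2+1}<3/2$. This proves the claim. Consequently,

$$\|y_i^k\|\le2,\qquad\|q_i^k\|\le2,\qquad\|a_i^k\|\le3.$$

By (2), (12) and induction, $\langle s,x_j^{k_1+l}\rangle=\frac\alpha3r_j^l$ for every node $j$. Since $r(\sqrt{r^2+1}-r)\le1/2$ for $r\ge0$,

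$$\langle q_i^k,x_i^k\rangle\le\alpha^2/18. \tag{13}$$

**Step 3: Amplification.** For $i\in B$ and $k\ge1$, the self-loop gives

$$\langle y_i^{k+1},e_{i,k}\rangle\ge\alpha A_i^k. \tag{14}$$

Thus $A_i^{k+1}\ge\min\{1,2A_i^k\}$, and in particular $A_i^k$ is nondecreasing. Each gradient step retains at least half of the $e_*$-coordinate, so

$$\langle x_i^{t_0},e_*\rangle\ge2^{1-t_0}(P^{t_0})_{io}\ge2^{-t_0}\delta\ge4^{-t_0}.$$

It follows that $A_i^k=1$ for all $i\in B$ and $k\ge3t_0$. At node $o$ we have $y_o^1=P_{oo}e_*$, so $A_o^k=1$ and $\|y_o^k\|\ge\alpha$ for all $k\ge1$.

**Step 4: The losses.** Fix $i\in B$ and omit its subscript. We verify (7) for the family $(x^k,q^k)_{0\le k\le T}$, with $M=3/\alpha$. Let $j<k$ and $\Delta=\|y^j-y^k\|$. For $k\ge2$, the vector $y^j$ has no $e_{i,k-1}$-component, so (14) gives

$$\Delta\ge\alpha A^{k-1}\ge\alpha A^j.$$

This also holds for $k=1$, since $A^0=0$.

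*Case 1: $A^{k-1}=1$.* Then $\Delta\ge\alpha$. The norm bounds of Step 2 and (13) give (7) for both orders of the pair.

*Case 2: $A^{k-1}<1$.* Then $k\le3t_0<k_1$, so $\theta^j=\theta^k=0$ and both inner products in (7) vanish. Since $A^j<1$, we have $\Delta\ge\alpha A^j=2\|y^j\|$. Thus $\|y^j\|$ and $\|y^k\|$ are at most $3\Delta/2$. By the definition of $A$, both $\|q^j\|$ and $\|q^k\|$ are at most $3\Delta/\alpha$.

Lemma B.4 now gives a convex, $3$-Lipschitz, $360/\alpha^2$-smooth function $\phi_i$ with

$$\nabla\phi_i(0)=0,\qquad\nabla\phi_i(\nu x_i^k)=a_i^k\quad\text{for }k\ge1,\ |\nu-1|\le\alpha/24.$$

At node $o$, form a second family by replacing the pair $(x^0,q^0)=(0,0)$ with $(0,e_*)$. Comparisons with the new pair have $\Delta\ge\alpha$ by Step 3, so the argument of Case 1 applies. We obtain $\tilde\phi_o$ with $\nabla\tilde\phi_o(0)=-e_*$ and the same prescribed gradients as $\phi_o$ for $k\ge1$.

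In $S$, give every example at node $i\in B$ the loss $\phi_i$ rescaled by (8), and give all other examples zero loss. Obtain $S'$ by replacing one example at node $o$ with the rescaled $\tilde\phi_o$.

**Step 5: The two runs.** The run on $S$ stays at zero. The run on $S'$ stays at zero until round $\tau$. If $\tau\ge t_0$, induction using (10) shows that

$$w_i'^{\,\tau+k}=\frac{\gamma G}3x_i^k\qquad(0\le k\le T-\tau).$$

Later draws of the changed example do not disturb this identity, because $\phi_o$ and $\tilde\phi_o$ have the same gradients at those states.

Test on the loss $G\langle s,\cdot\rangle$. All training gradients have nonpositive $s$-coordinate everywhere, by the convex-hull property in Lemma B.4. The test difference is therefore nonnegative on every sample path.

If $t_0\le\tau\le T/2$, then $T-\tau-k_1\ge T/4$. By concavity of $R$, the test difference is then

$$\frac{\alpha G^2\gamma}{9m}R_{T-\tau-k_1}(B)\ge\frac{\alpha G^2\gamma}{36m}R_T(B).$$

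The interval $[t_0,T/2]$ contains at least $T/4$ integers, so

$$\Pr(t_0\le\tau\le T/2)\ge(1-t_0/n)(1-e^{-T/(4n)})\ge p/10.$$

This proves (11) and Theorem 3.

Corollary 4(i) follows because $B_1=\emptyset$. Corollary 4(ii) follows from (6), applied to a node with $\pi_i=\delta$. ∎

### C.3 Proof of Theorem 5

Choose a node $o$ with $\pi_o=\delta$. Let $\mathcal D_o$ be uniform on the labels $[2n]$, and give all other nodes zero loss. Node $o$ will wait for label $1$, record its training set, and then drift in a direction that only unseen labels penalize. The assumed range of $T$ implies $n\ge C_1t_0$.

**Step 1: Prescribed trajectories.** A *word* is either empty or a string over $[2n]$, of length at most $T$, that begins with $1$. Use orthonormal coordinates $e_h$ for nonempty words $h$ and $s_J$ for subsets $J\subseteq[2n]$. Let $\Pi$ project onto the $e$-coordinates.

Put $k_1=\lceil2n\ln n\rceil+1$, and define $\theta^k=\theta_o^k$ by (12) with $B=\{o\}$. Let $J(h)$ be the set of labels among the first $\min\{|h|,k_1\}$ letters of $h$. For $|h|<T$, put

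$$q(h,\xi)=e_{h\xi}+\theta^{|h|}s_{J(h)},$$

except that $q(\emptyset,\xi)=0$ for $\xi\ne1$. Set $x(\emptyset)=0$. Obtain $x(h\xi)$ from $x(h)$ by (9), with $a_o=\frac12\Pi x_o(h)-q(h,\xi)$ and all other $a_j=0$.

The inductions in Step 2 of Appendix C.2 apply along each word. All states are nonnegative, and

$$\|\Pi x_j(h)\|\le\tfrac32\pi_j/\delta,\qquad\langle q(h,\xi),x_o(h)\rangle\le\alpha^2/18.$$

The $s$-part of $x_j(h)$ is zero for $|h|\le k_1$, and equals $\frac\alpha3r_j^{|h|-k_1}s_{J(h)}$ afterwards.

**Step 2: The losses.** The vector $\Pi x_o(h)$ is supported on prefixes of $h$. For nonempty $h$, its $e_h$-coordinate is at least $\alpha$. Of two distinct words, at least one is not a prefix of the other. Their projected states are therefore at distance at least $\alpha$.

For each label $\xi$, apply Lemma B.4 with $M=2/\alpha$ to the family $(x_o(h),q(h,\xi))_{|h|<T}$. The resulting $\phi_\xi$ is $160/\alpha^2$-smooth. It is $2$-Lipschitz, since $3/4+\sqrt{10}/3<2$.

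Let $Q_\xi$ project onto $\operatorname{span}\{s_J:\xi\notin J\}$, and set

$$\Phi_\xi(x)=\phi_\xi(x)+\big(\sqrt{1+\|Q_\xi x\|^2}-1\big).$$

The added penalty is convex, $1$-Lipschitz and $1$-smooth. Its value and gradient vanish where $Q_\xi x=0$. Define $f(\cdot;\xi)$ by rescaling $\Phi_\xi$ as in (8).

Let $X=\delta\sum_jx_j$, evaluated at the final normalized state of the actual run. Then

$$F(\bar w^T)-F_S(\bar w^T)=\frac{\gamma G^2}{9m^2\delta}\,\Gamma,\qquad\Gamma=\mathbb E_\xi\Phi_\xi(X)-\frac1n\sum_l\Phi_{\xi_{o,l}}(X). \tag{15}$$

**Step 3: The failure event.** Let $\tau$ be the first round in which node $o$ draws label $1$. Say that the run *fails* if $\tau<t_0$, or if $\tau<\infty$ and some index of $S_o$ is not drawn in the next $k_1-1$ rounds. Each drawn label is marginally uniform on $[2n]$, so

$$\Pr(\text{failure})\le\frac{t_0}{2n}+ne^{-(k_1-1)/n}\le\frac{2t_0}n.$$

On every path, $\|X\|\le3\delta T$. Each $\Phi_\xi$ is $3$-Lipschitz, and $|\Phi_\xi(0)|\le1/2$ by Lemma B.4. Since $\delta T\ge1$, we always have $\Gamma\ge-1-18\delta T\ge-19\delta T$.

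**Step 4: Runs that do not fail.** On such a run, any drift is along $s_J$, where $J$ is exactly the set of training labels. The penalty and its gradient then vanish for every training example. By (10) and induction, the state is $x(h)$, where $h$ is the word drawn from round $\tau$ onward.

Hence $X\ge0$ and $\|\Pi X\|\le3/2$. At $X$, every affine piece defining $\phi_\xi$ is at most $9/8$, and the piece for the empty word is at least $-3/2$. Lemma B.4 gives $|\phi_\xi(X)|\le2$ for all $\xi$. In particular, $\Gamma\ge-4$.

Suppose also that $\tau<n$. For large $C_1$, we have $T-\tau-k_1\ge T/2\ge t_0/\delta$. By (3),

$$\sigma:=\langle X,s_J\rangle=\frac{\alpha\delta}3R_{T-\tau-k_1}(\{o\})\ge\frac{\alpha\sqrt{\delta T}}{13}.$$

A fresh label lies outside $J$ with probability at least $1/2$, and then incurs penalty at least $\sigma-1$. Thus $\Gamma\ge\sigma/2-5$.

**Step 5: Expectation.** Label $1$ belongs to $S_o$ with probability at least $1-e^{-1/2}$. Therefore $\Pr(\tau<n)\ge(1-e^{-1/2})(1-e^{-1})>0.24$. For large $C_1$, the run has $\tau<n$ and does not fail with probability at least $1/5$. Combining the cases,

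$$\mathbb E\Gamma\ge\frac{\alpha\sqrt{\delta T}}{130}-5-\frac{38t_0\delta T}n\ge\alpha\sqrt{\delta T}\Big(\frac1{130}-\frac{43}{\sqrt{C_1}}\Big).$$

The second inequality uses both bounds on $T$. Choose $C_1$ so that the last factor is at least $1/260$, and substitute into (15). ∎

### C.4 Proof of Theorem 6

**Consensus error.** Unrolling the updates from a common initialization gives

$$w_i^t-u_i^t\bar w^t=-\gamma\sum_{k=1}^t\sum_j\big((P^k)_{ij}-u_i^t/m\big)g_j^{t-k}.$$

For $1\le k\le t$,

$$\sum_j|(P^k)_{ij}-u_i^t/m|\le C_H\lambda^k+|m\pi_i-u_i^t|\le2C_H\lambda^k.$$

Hence $\|z_i^t-\bar w^t\|\le2\gamma G\Lambda$. Write $\varepsilon=4LG^2\Lambda^2\gamma^2$.

**Optimization error.** We treat the local gradients as an inexact oracle in the sense of Devolder et al. (2014). Condition on $S$ and on the past, and write $\mathbb E_t$ for the conditional expectation. Put $\bar g=\frac1m\sum_ig_i^t$ and $\mu=\mathbb E_t\bar g$. The affine function

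$$\ell(v)=\frac1m\sum_i\big[F_{S_i}(z_i^t)+\langle\nabla F_{S_i}(z_i^t),v-z_i^t\rangle\big]$$

has gradient $\mu$. Convexity, smoothness and the consensus bound give

$$\ell(v)\le F_S(v)\le\ell(v)+L\|v-\bar w^t\|^2+\varepsilon.$$

Column stochasticity gives $\bar w^{t+1}=\bar w^t-\gamma\bar g$. Using $L\gamma\le1/2$ in the second line,

$$
\begin{aligned}
\mathbb E_tF_S(\bar w^{t+1})-F_S(w^*)&\le\langle\mu,\bar w^t-w^*\rangle-\gamma\|\mu\|^2+L\gamma^2\mathbb E_t\|\bar g\|^2+\varepsilon\\
&\le\frac{\|\bar w^t-w^*\|^2-\mathbb E_t\|\bar w^{t+1}-w^*\|^2}{2\gamma}+\gamma\big(\mathbb E_t\|\bar g\|^2-\|\mu\|^2\big)+\varepsilon.
\end{aligned}
$$

Independence across nodes bounds the variance in parentheses by $G^2/m$. Sum over $t$, and use convexity and $\mathbb EF_S(w^*)=F(w^*)$:

$$\mathbb EF_S(\hat w)-F(w^*)\le\frac{D^2}{2\gamma T}+\frac{G^2\gamma}m+\varepsilon.$$

**Generalization error.** Here $c_i^t=0$ for all $i$ and $t$. Appendix C.1 therefore gives $\mathbb E\|\bar w^t-\bar w'^t\|\le2G\gamma t/(mn)$ for every $t$. The average $\hat w$ is thus uniformly stable with constant $2G^2\gamma T/(mn)$. Adding this term proves the first claim.

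For the stated choice of $\gamma$, the third condition on $T$ ensures $\gamma\le u_*/(2L)$. The four terms of the bound are then at most $\tfrac12$, $2$, $1$ and $1$ times $GD/\sqrt{mn}$, respectively. ∎
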